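# Worst-Case Iteration Counts for Newton's Method on the Quadratic Recourse Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birge, Pollock and Qi smooth the two-stage stochastic linear program with a quadratic recourse function that has two parameters, $k\to\infty$ and $\epsilon\to0$. We study the number of iterations that the generalized Newton method needs on this model. For a fixed problem with complete recourse, finitely many scenarios and a bounded first stage, Wolfe steps bring the Newton decrement below a fixed tolerance in $O(k\epsilon^{-1/3}\ln(1/\epsilon))$ iterations. For the usual line search constants, this order is attained by a suitable start and choice of Wolfe steps. For a standard trust region method, the worst case for a fixed objective accuracy is $\Theta(k\epsilon^{-1/2})$. With exact line search, a problem in four variables needs $\Omega(k\epsilon^{-1/3})$ iterations from every point of a fixed open set. If $\epsilon=O(k^{-2})$, it can also take $\Omega(k)$ exact steps to reoptimize after $k$ is multiplied by a constant. The lower bounds allow a small fixed regularization of the Hessian.

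## 1 Introduction

We consider the two-stage stochastic linear program with fixed recourse,

$$\min_{x\in X}\ f(x)=c^tx+\sum_{j=1}^l p_j\,\phi(Tx-\xi_j),\qquad \phi(z)=\min\{q^ty:\ Wy=z,\ y\ge0\}.\tag{1}$$

Here $X\subset\Re^n$ is a nonempty bounded polyhedron, $q>0$, and scenario $\xi_j\in\Re^r$ has probability $p_j$. We assume complete recourse, so that $\phi$ is finite everywhere.

Since $f$ is nonsmooth, Birge, Pollock and Qi [5] replace $\phi$ by the *quadratic recourse function*

$$\phi_k(z)=\sqrt{\psi_k(z)+\epsilon},\qquad \psi_k(z)=\min_{y\ge0}\ (q^ty)^2+k\|Wy-z\|^2 .\tag{2}$$

We take $k\ge1$ and $0<\epsilon\le 1/2$, and write $f_k$ for the resulting objective. They prove that $\nabla f_k$ is semismooth and that $\phi_k\to\phi$ as $k\to\infty$ and $\epsilon=\epsilon_k\to0$. They propose to minimize $f_k$ by the generalized Newton method [12], with a line search [10] or a trust region [9]. They also assert that these algorithms are stable as $k\to\infty$, although they do not define stability or count iterations.

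We show that stability fails if it is measured by the number of iterations. For Wolfe steps and for trust regions we find the exact order of growth. Each of our examples is a single linear program with at most four first-stage variables, which stays fixed while $k$ and $\epsilon$ vary.

Smoothing and Newton-type methods for (1) are surveyed by Chen [7]. Global rates for a regularized semismooth Newton method are proved in [2]. Analyses of that kind rest on a global smoothness constant, which here has order $k\epsilon^{-1/2}$. Our bound for Wolfe steps is smaller by nearly $\epsilon^{-1/6}$. Known lower bounds use specially constructed nonconvex functions [6] or large dimension [3]. The iteration growth of active set Newton methods studied in [11] comes from mesh refinement. None of these results concerns a fixed program (1).

Our examples are related to the zigzagging of descent methods on nonsmooth functions. Wolfe [13] exhibited this for the gradient method with exact line search, and Asl and Overton [4] did so for inexact searches. Problem (13) below resembles their function $a|x_1|+x_2$. Xie [14] constructs a three-step cycle for BFGS on a polyhedral function. In our examples the function is smooth and the method uses its true Hessian at every iterate.

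The exponent $1/3$ comes from the familiar fact that the Newton step for $\sqrt{v^2+\epsilon}$ has length about $v^3/\epsilon$ when $v\gg\sqrt\epsilon$. A Newton direction therefore lowers a recourse cost at unit rate only while the cost is at least of order $\epsilon^{1/3}$. At that cost, the smoothed kinks of $\phi_k$ have width $\epsilon^{1/3}/k$.

Section 2 describes the methods. Section 3 treats Wolfe steps, Section 4 backtracking and trust regions, Section 5 exact line search, and Section 6 warm starts. Section 7 states what remains open.

## 2 The Recourse Function and the Newton Method

Let $\partial_B\nabla\phi_k(z)$ be the set of limits of Hessians of $\phi_k$ at points tending to $z$. Let $\alpha$ be a Lipschitz constant of $\phi$. The convexity statement in the next lemma corrects a remark in [5, Section 3]. It is elementary, and we do not claim it as new (compare [7]).

**Lemma 1** *The function $\phi_k$ is convex, $\|\nabla\phi_k\|\le\min\{\alpha,\sqrt k\}$, and every $V\in\partial_B\nabla\phi_k(z)$ satisfies*

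$$\frac{\epsilon}{\phi_k^3}\,\nabla\phi_k\nabla\phi_k^t\ \preceq\ V\ \preceq\ \frac{k}{\phi_k}\,I.\tag{3}$$

**Proof.** The number $\sqrt{\psi_k(z)}$ is the distance from $(0,\sqrt k z)$ to the polyhedral cone $\{(q^ty,\sqrt kWy):y\ge0\}$. It is therefore sublinear in $z$. It is at most $\phi(z)\le\alpha\|z\|$ and at most $\sqrt k\|z\|$. The first two claims follow.

The space is covered by finitely many polyhedral cones, on each of which $\psi_k(z)=z^tQz$ with $0\preceq Q\preceq kI$. For one such $Q$,

$$\nabla\phi_k=\frac{Qz}{\phi_k},\qquad V=\frac{Q}{\phi_k}-\frac{Qzz^tQ}{\phi_k^3}.\tag{4}$$

This gives the upper bound in (3). By the Cauchy–Schwarz inequality, $Qzz^tQ\preceq\psi_kQ$. Hence $V\succeq\epsilon Q/\phi_k^3$ and $Q\succeq\nabla\phi_k\nabla\phi_k^t$. □

At $x\in X$, let $g=\nabla f_k(x)$ and $H=\sum_jp_jT^tV_jT+\mu I$. Here $V_j\in\partial_B\nabla\phi_k(Tx-\xi_j)$, and $\mu\ge0$ is a fixed regularization parameter, possibly zero. The Newton direction $d$ solves

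$$\min\ m(d)=g^td+\tfrac12d^tHd\qquad\text{s.t. }x+d\in X.\tag{5}$$

We call $\lambda=-g^td$ the *decrement* and $f_k(x)-\min_Xf_k$ the *gap*. Optimality in (5) gives $\lambda\ge d^tHd$, and $\lambda=0$ exactly when $x$ is optimal.

Fix $0<\sigma<\eta<1$ and $0<\beta<1$, and put $h(s)=f_k(x+sd)$. A line search moves to $x+sd$ with $0<s\le1$. A *Wolfe step* satisfies

$$\text{(a) } h(s)\le h(0)-\sigma s\lambda,\qquad\qquad\text{(b) } h'(s)\ge-\eta\lambda\ \text{ or }\ s=1.\tag{6}$$

The *Armijo step* is the largest of $1,\beta,\beta^2,\dots$ that satisfies (6a). An *exact step* minimizes $h$ on $[0,1]$.

The *trust region method* adds the constraint $\|d\|_\infty\le\Delta$ to (5), starting with $\Delta=1$. It computes the ratio $(f_k(x+d)-f_k(x))/m(d)$. If the ratio is below $\sigma$, the step is rejected and $\Delta$ becomes $\beta\Delta$. Otherwise the method moves to $x+d$. It then keeps $\Delta$ if the ratio is below $\eta$, and replaces it by $\min\{1,\Delta/\beta\}$ if not.

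**Example.** All our lower bounds use the following second stage. The columns of $W$ are the $2^r$ vectors with entries $\pm1$, and $q$ is the vector of ones, denoted $\mathbf 1$. Then $\phi(z)=\|z\|_\infty$ and

$$\psi_k(z)=\min_{\tau\ge0}\ \tau^2+k\sum_i(|z_i|-\tau)_+^2 .\tag{7}$$

Let $z\ge0$ and $z\ne0$; other signs follow by symmetry. The minimizer in (7) solves $\tau=k\sum_i(z_i-\tau)_+$. Put

$$u_i=k(z_i-\tau)/\tau,\qquad \pi_i=(u_i)_+,\qquad\rho=\tau/\phi_k\le1 .$$

Then

$$\sum_i\pi_i=1,\quad \tau\le\max_iz_i\le\Big(1+\frac1k\Big)\tau,\quad \phi_k^2=\tau^2\Big(1+\frac{\|\pi\|^2}k\Big)+\epsilon,\quad\nabla\phi_k=\rho\pi.\tag{8}$$

Row $i$ is *active* if $u_i>0$ and *inactive* if $u_i<0$. If all rows but the first are inactive, then $\psi_k=kz_1^2/(k+1)$. If rows 1 and 2 are active and the rest are inactive, then

$$\psi_k(z)=\frac k2(z_1-z_2)^2+\frac k{4k+2}(z_1+z_2)^2 .\tag{9}$$

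In the latter case, (4) gives $(Vd)_i=0$ for $i>2$ and

$$(Vd)_1-(Vd)_2=\frac{k(d_1-d_2)-\rho^2(\pi_1-\pi_2)\pi^td}{\phi_k},\qquad z^tVd=\frac{\epsilon\tau\,\pi^td}{\phi_k^3}.\tag{10}$$

Our sets $X$ are boxes. A translation and slack variables put them in the standard form used in [5].

The phrase "for large $k$ and small $\epsilon,\mu$" means for all $k\ge k_0$, $0<\epsilon\le\epsilon_0$ and $0\le\mu\le\mu_0$, with fixed positive thresholds. No relation between $k$ and $\epsilon$ is implied. In the proofs of Theorems 2–4 we first fix a small constant $\zeta>0$. We then set $\mu_0=\zeta$, and choose $k_0$ large and $\epsilon_0$ small in terms of $\zeta$. The constants in $O(\zeta)$ do not depend on $\zeta$, $k$, $\epsilon$ or $\mu$.

## 3 The Worst Case for Wolfe Steps

Let $R>0$ bound the diameter of $TX$, and put

$$M=1+\max_{x\in X,\,j}\phi(Tx-\xi_j),\qquad \ell=2+\ln(M/\sqrt\epsilon),\qquad \Gamma=\|c\|\operatorname{diam}X+\alpha R.$$

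By Lemma 1, the gap never exceeds $\Gamma$.

**Theorem 1** *Let $\mu\ge0$. If the first $N$ iterations use Wolfe steps and have $\lambda\ge\delta>0$, then*

$$N\le\frac{\Gamma}{\sigma\delta}+\frac{2kR^2\ell}{(1-\eta)^2\delta^2}\left[1+\frac{2\Gamma}{\sigma}\Big(\frac{\alpha R}{\epsilon\delta^2}\Big)^{1/3}\right].\tag{11}$$

*In particular, $N=O(k\epsilon^{-1/3}\ln(1/\epsilon))$ for a fixed problem and a fixed $\delta$.*

**Proof.** Consider one iteration, with step $s$. Define

$$\varphi_j(s)=\phi_k(T(x+sd)-\xi_j),\qquad v_j=d^tT^tV_jTd,\qquad A_j=(\alpha Rv_j/\epsilon)^{1/3}.$$

The values of $\varphi_j$ on $[0,1]$ lie in $[\sqrt\epsilon,M]$. Lemma 1 gives $|\varphi_j'(0)|\le\alpha R$ and $\varphi_j'(0)^2\le v_j\varphi_j(0)^3/\epsilon$. Multiplying these gives $|\varphi_j'(0)|\le A_j\varphi_j(0)$. We claim that

$$\frac{(\varphi_j'(s)-\varphi_j'(0))^2}{2kR^2}\le\ln\frac{\varphi_j(s)}{\varphi_j(0)}+2\ell sA_j .\tag{12}$$

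If $sA_j\ge1/2$, the right side is at least 2. The left side is at most 2, because $|\varphi_j'|\le\sqrt kR$.

If $sA_j<1/2$, convexity gives $\varphi_j\ge\varphi_j(0)/2$ on $[0,s]$. By (4), $\varphi_j''\le kR^2/\varphi_j$ except at finitely many points. Since $\varphi_j'\ge\varphi_j'(0)$,

$$\frac{(\varphi_j'(s)-\varphi_j'(0))^2}{2}=\int_0^s(\varphi_j'-\varphi_j'(0))\,\varphi_j''\le kR^2\int_0^s\frac{\varphi_j'-\varphi_j'(0)}{\varphi_j}\le kR^2\Big(\ln\frac{\varphi_j(s)}{\varphi_j(0)}+2sA_j\Big).$$

This proves (12).

Let $\Psi(x)=\sum_jp_j\ln\phi_k(Tx-\xi_j)$. Average (12) over the scenarios and apply Jensen's inequality on both sides. Since $\sum_jp_jv_j\le\lambda$ and $\lambda^{1/3}\le\lambda\delta^{-2/3}$, we obtain

$$\frac{(h'(s)-h'(0))^2}{2kR^2}\le\Psi(x+sd)-\Psi(x)+2\ell s\lambda\Big(\frac{\alpha R}{\epsilon\delta^2}\Big)^{1/3}.$$

Now sum over the $N$ iterations. The changes in $\Psi$ total at most $\ell$, and (6a) gives $\sum s\lambda\le\Gamma/\sigma$. In particular, at most $\Gamma/(\sigma\delta)$ steps have $s=1$. For every other step, (6b) shows that the left side is at least $(1-\eta)^2\delta^2/(2kR^2)$. This yields (11). □

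The bound has no explicit dependence on the dimensions or on the number of scenarios. To show that its order is correct, we use the following problem with one scenario and a constant $G>0$:

$$\min\ \|z\|_\infty-\tfrac14(z_1+z_2)-Gw\qquad\text{s.t. }x=(z,w)\in[-2,1]^2\times[0,1].\tag{13}$$

Comparison with the point $(z,1)$ shows that the gap is at least $G(1-w)$.

Let $\chi(v)=(kv^2/(k+1)+\epsilon)^{1/2}$ and $b=\sqrt{\epsilon/\zeta}$. For $v\ge b$,

$$\chi'(v)=1+O(\zeta),\qquad \chi''(v)=(1+O(\zeta))\,\epsilon/v^3.$$

Hence, for $b\le v\le3\epsilon^{1/3}$,

$$\nu(v):=\frac{\chi'(v)-1/4}{\chi''(v)+\mu}=\frac{3v^3}{4\epsilon}+O(\zeta).\tag{14}$$

Call $x$ *regular* if $w\le\zeta$ and, after renumbering the rows, $b\le z_1\le\zeta$ and $|z_2|<kz_1/(k+1)$. Near such a point $\phi_k(z)=\chi(z_1)$, so (5) is separable. Its solution is

$$d=(-a,\ 1-z_2,\ 1-w),\qquad a=\min\{\nu(z_1),\,2+z_1\}>0.\tag{15}$$

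**Theorem 2** *Suppose that $\sigma\le1/20$ and $\eta\ge1/2$, and let $G=3/2$ in (13). For large $k$ and small $\epsilon,\mu$, there are a starting point and a sequence of $\Omega(k\epsilon^{-1/3}\ln(1/\epsilon))$ Wolfe steps along which the decrement and the gap are both at least 1.*

**Proof.** Consider any step from a regular point to a regular point at which the other row is active. By (15),

$$\lambda=\frac{7+3a}4+O(\zeta),\qquad -h'(s)=\frac{3-a}4+O(\zeta).$$

Thus $-h'(s)/\lambda$ lies within $O(\zeta)$ of $[1/13,\,3/7]$. Since $h(s)-h(0)\le sh'(s)$, every such step is a Wolfe step. We join such steps into a cycle in $z$, starting from $z=(b,(1-2/k)b)$ and $w=0$.

In the first part of the cycle, each step ends when the rows have exchanged roles and the smaller coordinate is again $1-2/k$ times the larger. This gives

$$s=\frac{(4+O(\zeta))z_1}{k(1+a)}.$$

The largest coordinate is multiplied by

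$$1+\frac1k\Big(\frac4{1+a}-2+O(\zeta)\Big).$$

While $z_1\le\epsilon^{1/3}$, (14) gives $a\le3/4+O(\zeta)$, so this factor is $1+\Theta(1/k)$. We stop when the largest coordinate first exceeds $\epsilon^{1/3}$. This takes $\Theta(k\ln(\epsilon^{1/3}/b))=\Theta(k\ln(1/\epsilon))$ steps. Their lengths sum to $O(\epsilon^{1/3})$.

The second part has three steps. We measure $z$ and $s$ in units of $\epsilon^{1/3}$ and omit errors $O(\zeta)$. We are at $(1,1)$, with direction $(-3/4,1)$. A step of length 1 leads to $(1/4,2)$, where the direction is $(1,-2)$. A step of length $s\in[4/3,3/2]$ then leads to the regular point $(1/4+s,\,2-2s)$. By (14) and (15), the direction there is $(-2,1)$.

At this point $z_1+2z_2=17/4-3s$, which runs from $1/4$ to $-1/4$ as $s$ runs over its interval. The point $((1-2/k)b,\,b)$ is within $O(\zeta)$ of the origin in these units. By continuity, we can choose $s$ so that the next search ray passes exactly through it. The third step ends there and completes the cycle, up to renumbering.

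Each cycle raises $w$ by $O(\epsilon^{1/3})$. We can therefore run $\Omega(\epsilon^{-1/3})$ cycles with $w\le\zeta$. Throughout them, $\lambda\ge1$ and $G(1-w)\ge1$. □

## 4 Backtracking and Trust Regions

Theorem 2 uses the freedom that (6) leaves in the choice of step. The next two methods leave none.

**Theorem 3** *For any $\sigma,\eta,\beta$ there is a $G>0$ such that (13) has the following properties for large $k$ and small $\epsilon,\mu$. The starting points depend on $k$, $\epsilon$ and $\mu$.*

*(a) From a suitable start, the Armijo method takes $\Omega(k\epsilon^{-1/3})$ steps with gap at least $G/2$ and decrement at least 1. All of them are also Wolfe steps.*

*(b) From a suitable start, the trust region method takes $\Omega(k\epsilon^{-1/2})$ steps with gap at least $G/2$.*

*Conversely, for every fixed problem (1), $\mu\ge0$ and $\delta>0$, the trust region method reaches gap at most $\delta$ in $O(k\epsilon^{-1/2})$ iterations.*

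**Proof.** Take $G$ slightly larger than $\sigma/(1-\sigma)$, so that

$$\sigma<\frac G{1+G}<\eta,\qquad \frac{G-1+\beta}{1+G}<\sigma,\qquad\frac{G-3/4}{G+1/4}<\sigma.\tag{16}$$

This is possible because, at $G=\sigma/(1-\sigma)$, the first inequality is an equality and the others are strict.

By (7), $\phi_k(z')\ge\chi(z_2')$ for every $z'$. At a regular point, convexity of $\chi$ therefore gives

$$\phi_k(z')-\phi_k(z)\ge\chi'(z_1)(z_2'-z_1).\tag{17}$$

(a) Let $s_*$ be the power of $\beta$ in $(3\epsilon^{1/3}/k,\ 3\epsilon^{1/3}/(\beta k)]$. By (14) and continuity, some $z_1\in[\epsilon^{1/3},2\epsilon^{1/3}]$ satisfies

$$a:=\nu(z_1)=\frac{1-z_1}{1-s_*}=1+O(\zeta).$$

Put $z_2=z_1-s_*a$ and start with $w=0$. Then $1-z_2=a$ and $z_1-z_2>z_1/k$. As long as $w\le\zeta$, the point is regular, $d=(-a,a,1-w)$, and $\lambda=1+G+O(\zeta)$.

The step $s_*$ exchanges $z_1$ and $z_2$. It therefore lowers $f_k$ by exactly $s_*G(1-w)$, and satisfies (6a) by (16). By (17), a step $s\ge s_*/\beta$ lowers $f_k$ by at most $s(G-1+\beta+O(\zeta))$, so it violates (6a). Thus $s_*$ is the Armijo step. It also satisfies (6b), since $-h'(s_*)=G-1+O(\zeta)<\sigma\lambda$. By symmetry, the same step is repeated at least $\zeta/s_*$ times.

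(b) Let $\Delta_*$ be the power of $\beta$ in $(b/k,\ b/(\beta k)]$. Start at the regular point $(b,\,b-\Delta_*,\,0)$.

If $\Delta>b$, then $d_1\le0$, $d_2=\Delta(1+O(\zeta))$ and $d_w=\Delta$. The predicted decrease is at least $\Delta(G+1/4+O(\zeta))$. By (17), the actual decrease is at most $\Delta(G-3/4+O(\zeta))$. By (16), the step is rejected.

If $\Delta\le b$, then $\chi''(b)\Delta=O(\zeta)$. Hence $d=(-\Delta,\Delta,\Delta)$, and the predicted decrease is $\Delta(1+G+O(\zeta))$. For $\Delta\ge\Delta_*/\beta$, the actual decrease is at most $\Delta(G-1+\beta+O(\zeta))$, and the step is again rejected.

For $\Delta=\Delta_*$, the step exchanges $z_1$ and $z_2$, and the ratio is $G/(1+G)+O(\zeta)$. The step is accepted and the radius is kept. This is repeated at least $\zeta/\Delta_*=\Omega(k\epsilon^{-1/2})$ times.

The converse follows from the standard trust region argument [8]. Let $L=k\epsilon^{-1/2}$. By (3), both $\|H\|$ and the Lipschitz constant of $\nabla f_k$ are $O(L)$. The model error is thus $O(L\Delta^2)$. While the gap exceeds $\delta$, a move toward a minimizer shows that $-m(d)=\Omega(\min\{\Delta,1/L\})$.

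It follows that every step with $\Delta$ below a fixed multiple of $1/L$ is accepted. So $\Delta=\Omega(1/L)$ throughout, and each accepted step gains $\Omega(1/L)$. There are $O(L)$ accepted steps, and the rejected steps outnumber them by at most $O(1+\ln L)$. □

## 5 Exact Line Search

We next show that an exact line search can be slow on an open set of starting points that does not depend on the parameters. With three rows, each exact step can activate one row and deactivate another, so that the Hessian never sees all three together.

For $z\in\Re^3$, let $\operatorname{osc}z=\max_iz_i-\min_iz_i$. Call $z>0$ *poised* if, after renumbering,

$$u_1\ge3/4,\qquad u_2>0>u_3 .$$

A superscript $+$ denotes a quantity evaluated at $z^+=z+sd$.

**Lemma 2** *For each $C\ge1$, the following holds for all sufficiently small $\zeta$ and all $k\ge3/\zeta$. Let $z$ be poised and numbered as above, with $\tau\le C$ and $\operatorname{osc}z\le\zeta\tau$. Suppose that*

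$$\|d\|_\infty\le C,\qquad|d_1-d_2|\le C/k,\qquad d_3-d_1\ge1/C.$$

*Put $\bar s=8C\operatorname{osc}z$. Let $h$ be convex and differentiable on $[0,1]$, and suppose that on $[0,\bar s]$*

$$h'(s)=(d_3-d_1)(\pi_3^+-\omega(s)),\qquad 3/4\le\omega(s)<1.\tag{18}$$

*Then every minimizer $s$ of $h$ lies in $(0,\bar s)$, the point $z^+$ is poised, and $\operatorname{osc}z^+\le3\tau^+/k$.*

**Proof.** We have $\bar s\le1$. For $s\le\bar s$, both $\tau^+$ and the coordinates of $z^+$ equal $(1+O(\zeta))\tau$. Also $\operatorname{osc}z\ge3\tau/(4k)$.

At $s=\bar s$, for $i=1,2$,

$$z_3^+-z_i^+\ge\frac{\bar s}{2C}-\operatorname{osc}z=3\operatorname{osc}z\ge\frac{\tau^+}k.$$

Hence $u_i^+\le u_3^+-1\le0$, and so $\pi_3^+=1$. By (18), $h'(0)<0<h'(\bar s)$. Every minimizer therefore lies in $(0,\bar s)$ and has $\pi_3^+=\omega(s)\in[3/4,1)$.

At such a minimizer,

$$u_1^+-u_2^+=\frac{k(z_1-z_2)+ks(d_1-d_2)}{\tau^+}=u_1-u_2+O(\zeta).$$

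This lies in $[1/3,2]$, because $u_1-u_2=2u_1-1\in[1/2,1)$. Since $0<\pi_1^++\pi_2^+\le1/4$, we get $0<u_1^+\le1/4$ and $-2<u_2^+<0$. Thus $z^+$ is poised, with its rows in the order $3,1,2$. Finally, $\operatorname{osc}z^+=(u_3^+-u_2^+)\tau^+/k\le3\tau^+/k$. □

**Theorem 4** *Consider the problem*

$$\min\ \|z\|_\infty-\tfrac1{10}(z_1+z_2+z_3)-\tfrac7{10}w\qquad\text{s.t. }x=(z,w)\in[-1,1]^3\times[0,1].\tag{19}$$

*There are a nonempty open set $U\subset X$ and a constant $c_0>0$ such that the following holds for large $k$ and small $\epsilon,\mu$. From every start in $U$, the first $c_0k\epsilon^{-1/3}$ iterates of the Newton method with exact steps have gap and decrement at least $1/2$.*

**Proof.** Let $S=z_1+z_2+z_3$ and $P=w+4S$. Call $x$ *trapped* if

$$z\text{ is poised},\qquad\operatorname{osc}z\le\zeta\tau,\qquad S\ge\epsilon^{1/3},\qquad P\le\zeta .$$

At a trapped point, $\epsilon/S^2\le S\le\zeta$. By (8), the numbers $z_i$, $\tau$ and $\phi_k$ all equal $(1+O(\zeta))S/3$, and $\rho=1+O(\zeta)$. The same estimates hold within distance $O(\zeta\tau)$ of $z$.

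*The direction at a trapped point.* The variables $z_3$ and $w$ separate in (5) and have curvature $\mu$. So $d_3=1-z_3$ and $d_w=1-w$. Let $\hat g=g+Hd$ be the gradient of the model at $d$.

Suppose that $d_1-d_2>3/k$. Since $|\pi^td|\le2$ and $\phi_k<1$, (10) gives $\hat g_1-\hat g_2>-1+1/\phi_k>0$. Also $z_1+d_1>z_2+d_2$, because $|z_1-z_2|\le\tau/k$. Lowering $d_1$ and raising $d_2$ by the same small amount is then feasible and improves the model, which is a contradiction. The same argument applies with the indices exchanged. Hence $|d_1-d_2|\le3/k$.

Put $a=-\pi^td$, so that $d_1,d_2=-a+O(\zeta)$. By (10), the derivative of the model along $(z_1,z_2,0,0)/\tau$ is

$$\frac{z_1\hat g_1+z_2\hat g_2}\tau=\frac45+O(\zeta)-\frac{a\epsilon}{\phi_k^3}.$$

If $a<3/4$, the lower bounds on $d_1$ and $d_2$ are slack, so this derivative is nonpositive. In particular, $a>0$ in every case. The upper bounds are then slack, so the derivative is always nonnegative. We conclude that

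$$\tfrac34\min\{1,\ \phi_k^3/\epsilon\}\le a\le\phi_k^3/\epsilon .\tag{20}$$

*The step from a trapped point.* For $0\le s\le24\operatorname{osc}z$, (8) gives

$$h'(s)=-a+(1+a)\pi_3^+-\frac{1-2a}{10}-\frac7{10}+O(\zeta)=(1+a)\Big(\pi_3^+-\frac45\Big)+O(\zeta).$$

Hence $\lambda\ge1/2$, and Lemma 2 applies to the $z$-part of $d$ with $C=3$. The new point is poised, and $\operatorname{osc}z^+\le3\tau^+/k\le\zeta\tau^+$. Moreover,

$$S^+-S=s(1-2a+O(\zeta)),\qquad w^+-w\le s.$$

If $S\le\frac32\epsilon^{1/3}$, then (20) gives $a\le1/4$, so $S$ increases. Otherwise $S^+\ge(1-O(\zeta))S\ge\epsilon^{1/3}$. The new point is therefore trapped, provided that $P^+\le\zeta$.

If $\phi_k^3\ge\epsilon$, then $a\ge3/4$ by (20), and $P^+\le P$. If $\phi_k^3<\epsilon$ and the preceding iterate was also trapped, then $s\le72\tau/k\le72\epsilon^{1/3}/k$. In both cases,

$$P^+\le P+O(\epsilon^{1/3}/k).\tag{21}$$

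*The first step.* Let $U$ be an open ball whose closure lies in

$$\{z_1>z_2>z_3>0,\quad w>0,\quad P<\zeta/2,\quad\operatorname{osc}z<\zeta^2z_3\}.$$

For large $k$ and small $\epsilon$, rows 2 and 3 are inactive on $U$, and $z_3\ge2\epsilon^{1/3}$. In the variable $z_1$, the model has slope $9/10+O(\zeta)$ and curvature at most $1/8+\mu$. Hence

$$d=(-1-z_1,\ 1-z_2,\ 1-z_3,\ 1-w).$$

For $s\le\operatorname{osc}z$, we have $h'(s)=1/5-2\pi_1^++O(\zeta)$. In particular, $\lambda\ge1/2$. At $s=\operatorname{osc}z$, we have $z_2^+-z_1^+\ge\operatorname{osc}z>\tau^+/k$, so $\pi_1^+=0$. The exact step is therefore shorter than $\operatorname{osc}z$ and has $\pi_1^+=1/10+O(\zeta)$.

Row 3 stays inactive, because $z_2^+-z_3^+=(1-s)(z_2-z_3)>\tau^+/k$ for large $k$. Thus $\pi_2^+=9/10+O(\zeta)$. The step has length $O(\zeta^2\tau)$, so the first iterate is trapped, with $P\le3\zeta/4$ and $\phi_k^3\ge\epsilon$.

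By (21), the iterates remain trapped for $\Omega(k\epsilon^{-1/3})$ steps. At all these points $f_k=O(\zeta)$, while $f_k(0,1)=-7/10+\sqrt\epsilon$. □

The smoothed version of (19) has a nondegenerate solution. There $w=1$ has a positive multiplier, all three rows are active, and the Hessian in $z$ is positive definite. The slow phase thus occurs on a problem where local convergence is fast.

**Corollary 1** *Suppose that $k$ and $\epsilon$ are chosen so that $|f_k-f|\le\delta$ on $X$ in (19), with $\delta$ and $\mu$ small. From every start in $U$, exact steps need $\Omega(\delta^{-5/3})$ iterations to bring the gap below $1/2$.*

**Proof.** The point $z=0$ forces $\epsilon\le\delta^2$. The point $z=(1,0,0)$ then forces $k+1\ge1/(2\delta)$. Now apply Theorem 4. □

For comparison, Nesterov's first-order smoothing technique solves two-stage linear programs to accuracy $\delta$ in $O(1/\delta)$ main iterations [1].

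## 6 Warm Starts

A natural remedy is to raise $k$ geometrically and to start each stage from the result of the previous one. We consider $\epsilon_k=O(k^{-2})$. By (8), this is the range in which the error $\sqrt{\epsilon_k}$ does not dominate the error $O(1/k)$.

**Theorem 5** *Let $\gamma>1$, $E>0$ and $\mu\ge0$. There are a problem (1), with $n=r=3$ and five scenarios, and positive constants $c_0,k_0,\delta$ with the following property. Let $k\ge k_0$, $K=\gamma k$, $\epsilon_k\le E/k^2$ and $\epsilon_K\le E/K^2$. Let $x^0\in X$ satisfy $\|\nabla f_k(x^0)\|\le\delta$, as the minimizer of $f_k$ does. Then the Newton method with exact steps, applied to $f_K$ from $x^0$, has $\|\nabla f_K\|>\delta$ at its first $c_0K$ iterates.*

**Proof.** Multiplying $X$ and the scenarios by a number $\Lambda$ is equivalent to replacing $\epsilon$ by $\epsilon/\Lambda^2$ and $\mu$ by $\Lambda\mu$. It therefore suffices to treat one small value $E=E(\gamma)$ and every $\mu$. We may also use positive weights in place of probabilities, since normalizing them only rescales $c$, $\mu$ and $\delta$. Constants in $O(\cdot)$ now depend on $\gamma$.

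*The problem.* Let $e_i$ denote the unit vectors, and put

$$\bar\pi=\frac{(2\gamma+2,\ 2\gamma-1,\ \gamma-1)}{5\gamma},\qquad v=\frac{e_1+e_2}2,\qquad\theta=\frac4{5(\gamma-1)^2},\qquad D=5\gamma .$$

Take $T=I$, $X=[-1,1]^3$ and $\phi=\|\cdot\|_\infty$. The scenarios are:

- $\xi=0$, with weight 1;
- $\xi=-D(e_i+e_j)$ for $i<j$, with weight $2D\bar\pi_i\bar\pi_j$;
- $\xi=-D(e_1-e_2)$, with weight $\theta D/2$.

Use the variable $z=kx$, and let $Z=[0,2\gamma]^3$. On $Z$ we have $|z_i\mp z_j|\le4\gamma<D$. For large $k$, each of the last four scenarios therefore has two active rows and one inactive row. Expanding (9) gives

$$k\,\phi_k\big(z/k+D(e_i\pm e_j)\big)=\text{const}+\frac{z_i\pm z_j}2+\frac{(z_i\mp z_j)^2}{4D}+O(1/k).$$

The first and second derivatives of the remainder are also $O(1/k)$. We can thus choose $c$, independently of $k$, so that on $Z$, in the same sense,

$$kf_k(z/k)=\text{const}+B(z)+\sqrt{\psi_k(z)+k^2\epsilon_k}+O(1/k),\tag{22}$$

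where $B$ is the strongly convex quadratic

$$B(z)=\frac12\sum_{i<j}\bar\pi_i\bar\pi_j(z_i-z_j)^2+\frac\theta2(v^tz-1)^2-\bar\pi^tz .$$

The rescaling preserves gradients and the Newton iteration, with $\mu$ replaced by $\mu/k$. From now on, $\tau,u,\pi,\rho$ and $V$ refer to the square root term in (22).

*The starting point.* Let $1/k$, $E$ and $\delta$ tend to zero. Up to constants, the convex functions (22) converge uniformly on $Z$ to $B+\|\cdot\|_\infty$. The unique minimizer of this function is $\mathbf 1$, because $-\nabla B(\mathbf 1)=\bar\pi$ is a probability vector.

By convexity, the minimizer of $f_k$ is eventually interior to $X$, and $kx^0\to\mathbf 1$. The gradient condition and (8) then give $\pi\to\bar\pi>0$. Hence $k^2(x_i^0-x_j^0)\to\bar\pi_i-\bar\pi_j$.

For the new parameter $K$, the start is $z=Kx^0\to\gamma\mathbf 1$, and

$$u_i-u_j=K^2(x_i^0-x_j^0)/\tau\to\gamma(\bar\pi_i-\bar\pi_j).$$

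Since $\sum_i(u_i)_+=1$, it follows that $u\to(4/5,\ 1/5,\ (1-\gamma)/5)$.

Fix a small $\zeta$ depending on $\gamma$. We can now choose $E\le\zeta$, $\delta$ and $k_0\ge\mu/\zeta$ so that the start is poised, lies within $\zeta/2$ of $\gamma\mathbf 1$, and has $\operatorname{osc}z=O(1/K)$.

*The steps.* Let $z$ be poised, with $\|z-\gamma\mathbf 1\|\le\zeta$ and $\operatorname{osc}z=O(1/K)$. Let $j$ be its inactive row and $i$ its largest. By (22),

$$g=\theta(\gamma-1)v-\bar\pi+\pi+O(\zeta),\qquad H=\nabla^2B+V+O(\zeta).$$

The matrix $H$ is uniformly positive definite. So the solution of $Hd=-g$ is $O(1)$, is feasible for large $K$, and solves (5). It follows that $Vd=O(1)$. By (10), the two active components of $d$ differ by $O(1/K)$. Thus

$$d=d_i\mathbf 1+ae_j+O(1/K),\qquad a=d_j-d_i.$$

Also by (10), $z^tVd=O(E)$. Multiplying $Hd=-g$ by $z^t/\gamma=\mathbf 1^t+O(\zeta)$ gives $v^td=-(\gamma-1)+O(\zeta)$. Row $j$ of the same system then reads

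$$a\,\bar\pi_j(1-\bar\pi_j)=\bar\pi_j+O(\zeta).$$

Hence $a=1/(1-\bar\pi_j)+O(\zeta)$. For $s=O(1/K)$, we obtain

$$h'(s)=-\theta(\gamma-1)^2+a(\pi_j^+-\bar\pi_j)+O(\zeta)=a\Big(\pi_j^+-\frac45-\frac{\bar\pi_j}5+O(\zeta)\Big).$$

Lemma 2 applies, with $C$ depending only on $\gamma$. The step moves $z$ by $O(1/K)$ to a poised point with $\operatorname{osc}z^+\le3\tau^+/K$.

The iterates therefore stay within $\zeta$ of $\gamma\mathbf 1$ for $\Omega(K)$ steps. At each of them, $\mathbf 1^tg=\theta(\gamma-1)+O(\zeta)$. This gives $\|g\|>\delta$ if $\delta$ was chosen small enough. □

Thus, on this problem, continuation with factor $\gamma$ and gradient tolerance at most $\delta$ spends $\Omega(k)$ iterations on every sufficiently late stage.

## 7 Conclusions

The smoothness and convergence results of [5] cannot be extended to an iteration bound that is uniform in $k$ or in $\epsilon$ for these Newton methods, even on one small linear program. The worst case is $\Theta(k\epsilon^{-1/3}\ln(1/\epsilon))$ for Wolfe steps with the usual constants, measured by the decrement. It is $\Theta(k\epsilon^{-1/2})$ for the trust region method, measured by the gap. The difficulty lies in the methods. By Lemma 1, $f_k$ is convex and uniformly Lipschitz, so the projected subgradient method reaches any fixed accuracy in a number of steps independent of both parameters.

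Some questions remain. Theorem 1 controls the decrement, and we have not proved the same bound for the gap. It covers Armijo and exact steps only when they satisfy (6). Our lower bounds do not address adaptive regularization or extrapolated warm starts, either of which may give a more stable method for the quadratic recourse model.
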